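\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\var}{\operatorname{var}}

\begin{document}
\title{Validity of the Multivariate Dilation Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The dilation bootstrap of Galichon and Henry builds confidence regions in partially identified models from a single number, a quantile of the length of the minimax matching between the sample and a resample. Its coverage was left unproved for multivariate data. We show that the procedure is asymptotically valid exactly as proposed, in every dimension $d\geq2$, for any density bounded away from zero and infinity on a bi-Lipschitz image of a cube. No inflation of the radius, trimming or subsampling is needed. In the plane, the bootstrap radius is asymptotically equivalent to the oracle radius. In higher dimensions it is larger by a constant factor, and coverage tends to one. The proof uses neither a limit distribution nor anti-concentration.
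\end{abstract}

\maketitle

\noindent{\scriptsize JEL Classification: C12, C14, C15.\\
Keywords: Partial identification, dilation bootstrap, minimax matching, Wasserstein distance, Lindeberg method.}

\section*{Introduction}

In models with multiple equilibria, censored outcomes or revealed preference restrictions, the distribution of the data generally determines only a set of parameter values. Confidence regions are usually calibrated by resampling or simulating a statistic that depends on the model, as in \citet{CHT} and \citet{LH}. \citet{GH} proposed to account for sampling error once and for all. They match the sample with a bootstrap resample so as to minimize the largest distance between partners, take a quantile of that distance, and enlarge each prediction of the model by this radius. What remains is a deterministic problem, to which the methods of \citet{GH11} and \citet{BMM} apply.

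The method rests on the claim that the bootstrap radius exceeds, with the nominal probability, the $\infty$-Wasserstein distance $\eta_n$ between the empirical and the true distribution. For scalar data, \citet{GH} appeal to the bootstrap of the quantile process \citep{BF}. For vectors, they give the algorithm but no coverage result. There is reason for caution, since the bootstrap fails for matching estimators \citep{AI} and for Wasserstein distances on finite spaces \citep{SM}.

The order of magnitude of $\eta_n$ was found by \citet{LS} and \citet{SY} for uniform data, and \citet{GTS} extended the upper bounds to general densities. \citet{COPW} recently identified the leading constant for the uniform distribution on the square, by Gaussian coupling. Such results do not determine coverage. In the plane, as we shall see, all the quantiles of $\eta_n$ are asymptotically equivalent, so that a radius can be correct to first order and still have coverage tending to zero. Moreover, each of the $\ln n$ dyadic scales is expected to contribute equally to $\eta_n$ (see \citealp{OPW}, for a linearized model). This includes the finest ones, where a resample looks nothing like a sample.

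In the present work, we prove that the unmodified dilation bootstrap is valid in all dimensions $d\geq2$, and we compare its radius with that of the oracle. The main difficulty is the plane, where the argument runs as follows. Resampling reproduces the excess mass of a set up to the third moment. It also makes mass lumpier, and lumps are harder to match across a boundary. The second effect has a sign, and we show that it outweighs the error in the first. If $m$ is the order of the number of observations within one matching radius, the gain has relative size at least $m^{-0.7}/\ln m$, while the error is $O(m^{-0.75})$.

The use of Lindeberg replacement with a smoothed maximum follows \citet{Chatterjee}; see \citet{CCK} for the bootstrap of maxima and \citet{DZ} for the role of third moments. The closest coverage result is that of \citet{Deng}, who dispenses with anti-concentration by inflating the bootstrap quantile. Those bounds involve the logarithm of the number of inequalities, which is here of order $n$ up to logarithmic factors. We replace it with a perimeter, by smoothing at all scales, and we obtain the margin from the geometry of matching instead of from an inflation.

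The next section states the Validity Theorem and its consequence for confidence regions. Section~\ref{sec:regions} collects facts common to all dimensions. Section~\ref{sec:plane} treats bivariate data, Section~\ref{sec:higher} treats higher dimensions, and a conclusion follows.

\section{Dilation bootstrap and Validity Theorem}

\begin{assumption}[Sampling]\label{ass}
The observations $Y_1,\ldots,Y_n$ are i.i.d.\ with distribution $P$ on $\mathbb{R}^d$, $d\geq2$. For some $\Lambda\geq1$, the support of $P$ is $\Y=\chi([0,1]^d)$, where $\chi$ and its inverse are $\Lambda$-Lipschitz, and $P$ has a density with values in $[1/\Lambda,\Lambda]$ on $\Y$.
\end{assumption}

Every convex body is an admissible support, and the density need not be continuous. Some restriction is unavoidable: if the support is unbounded, no finite dilation relates the empirical distribution $P_n$ to $P$.

\begin{definition}[Oracle and bootstrap radii]
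Let $W_\infty(\mu,\nu)$ be the least $r$ such that some coupling of $\mu$ and $\nu$ is concentrated on pairs at Euclidean distance at most $r$. Let $Y_1^\ast,\ldots,Y_n^\ast$ be i.i.d.\ draws from $P_n$, with empirical distribution $P_n^\ast$. Set
\[
\eta_n=W_\infty(P_n,P),\qquad \eta_n^\ast=W_\infty(P_n^\ast,P_n)=\min_\sigma\max_j\|Y_j^\ast-Y_{\sigma(j)}\|,
\]
where $\sigma$ ranges over permutations. Call $c_n(\alpha)$ the $1-\alpha$ quantile of $\eta_n$, and $c_n^\ast(\alpha)$ the $1-\alpha$ quantile of $\eta_n^\ast$ under the conditional probability $\PP^\ast$ given the sample.
\end{definition}

We say that an event holds \emph{with high probability} if its probability tends to one.

\begin{theorem}[Validity Theorem]\label{thm:main}
Under Assumption~\ref{ass}, the following hold for each $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] $\liminf_n\PP(\eta_n\leq c_n^\ast(\alpha))\geq1-\alpha$.
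\item[(ii)] If $d=2$, then $c_n^\ast(\alpha)/c_n(\alpha)\to1$ in probability.
\item[(iii)] If $d\geq3$, then $\PP(\eta_n\leq c_n^\ast(\alpha))\to1$. Moreover, $1+c\leq c_n^\ast(\alpha)/c_n(\alpha)\leq C$ with high probability, where $c,C>0$ depend only on $d$ and $\Lambda$.
\end{enumerate}
\end{theorem}

The proofs allow $P$ to vary with $n$, so the conclusions are uniform over distributions with the same $d$ and $\Lambda$. They also hold if $c_n^\ast(\alpha)$ is simulated from a number of resamples tending to infinity, since for each small $\epsilon>0$ the simulated quantile lies between $c_n^\ast(\alpha+\epsilon)$ and $c_n^\ast(\alpha-\epsilon)$ with high probability.

Consider now a model $Y\in G(U;\theta)$, where $G$ is a measurable correspondence with nonempty closed values and the latent vector $U$ has a known distribution $\mathcal{L}_\theta$. The identified set $\Theta_I$ consists of the $\theta$ for which $Y\in G(U;\theta)$ almost surely under some coupling of $P$ and $\mathcal{L}_\theta$. The dilation region $\Theta_n^\alpha$ consists of the $\theta$ for which $\dist(Y^\ast,G(U;\theta))\leq c_n^\ast(\alpha)$ almost surely under some coupling of $Y^\ast\sim P_n$ and $U\sim\mathcal{L}_\theta$.

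\begin{theorem}[Confidence regions]
Under Assumption~\ref{ass}, on an event of probability at least $1-\alpha-o(1)$, the inclusion $\Theta_I\subseteq\Theta_n^\alpha$ holds simultaneously for all models.
\end{theorem}

\begin{proof}
On the event $\eta_n\leq c_n^\ast(\alpha)$, glue an optimal coupling of $P_n$ and $P$ to the coupling that shows $\theta\in\Theta_I$. This is the Composition Theorem of \citet{GH}.
\end{proof}

\section{Regions and excess mass}\label{sec:regions}

Throughout, $n$ is large and $\ell=\ln n$. Unless stated otherwise, positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and $\Lambda$. Write $A^t=\{y\in\Y:\dist(y,A)\leq t\}$. By the theorem of \citet{Strassen}, if $\mu$ and $\nu$ have equal mass, then
\begin{equation}\label{hall}
W_\infty(\mu,\nu)\leq r\quad\Longleftrightarrow\quad\mu(A)\leq\nu(A^r)\ \text{ for all Borel }A.
\end{equation}

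\subsection{Cells and regions}
Given a small radius $r$, let $L$ be the least integer with $\Lambda\sqrt d\,2^{-L}\leq r/100$. The images under $\chi$ of the dyadic cubes of side $2^{-L}$ are called \emph{cells}. They partition $\Y$, have diameter at most $r/100$, and inherit the lattice structure of the cubes. There are $N=2^{dL}$ of them, and we set $m=n/N\asymp nr^d$.

A \emph{region} is a union of cells. It is \emph{proper} if it is neither $\varnothing$ nor $\Y$. A \emph{boundary pair} of a region $S$ is a pair of cells with a common face, exactly one of which is in $S$. The number of such pairs is $b(S)$. We count steps between cells in the supremum norm of the lattice, and fix a constant $\kappa$ such that points within $10r$ of each other lie in cells at most $\kappa$ steps apart. The \emph{collar} $\N(S)$ is the union of the cells within $\kappa$ steps of a boundary pair. It has $\asymp b(S)$ cells. If a point of $S$ and a point of $\Y\setminus S$ are within $10r$ of each other, both lie in the collar. A proper region is \emph{simple} if its collar is connected through faces.

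For a pair of finite measures $(\mu,\nu)$, the \emph{excess} of $S$ is
\[
X(S)=(\mu-\nu)(S)-P(S)(\mu-\nu)(\Y).
\]

\begin{proposition}[Decomposition]\label{prop:dec}
Let $\N_i$ be the components of the collar of a proper region $S$. There are simple regions $S_i$ such that $S_i$ has collar $\N_i$ and agrees with $S$ there, $b(S)=\sum_ib(S_i)$, and $X(S)=\sum_iX(S_i)$.
\end{proposition}

\begin{proof}
Keep the lattice gradient of $1_S$ on the boundary pairs in $\N_i$ and set it to zero elsewhere. An elementary lattice square containing a boundary pair lies in one component, so this field has zero circulation and is the gradient of a function. That function differs from $1_S$ by a constant on $\N_i$, which we take to be zero. It takes no new values outside $\N_i$, so it is an indicator $1_{S_i}$. Finally, $1_S-\sum_i1_{S_i}$ is constant, and $X(\Y)=0$.
\end{proof}

A \emph{block} of level $j$ is the image of a dyadic cube made of $2^{jd}$ cells. For a block $R\neq\Y$ with parent $R'$, put $\phi_R(S)=P(S|R)-P(S|R')$. Then
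\begin{equation}\label{haar}
e_y(S):=1_S(y)-P(S)=\sum_{R\ni y}\phi_R(S),\qquad X(S)=\sum_R(\mu-\nu)(R)\,\phi_R(S).
\end{equation}
A set of $v$ points filling at most half of a lattice cube has at least $cv^{1-1/d}$ boundary edges within that cube \citep{BL}. Applying this in each parent gives
\begin{equation}\label{iso}
\sum_{R\text{ of level }j}|\phi_R(S)|\leq C\min\{x,x^{d/(d-1)}\},\qquad x=2^{-j(d-1)}b(S).
\end{equation}
In the plane it also gives $nP(S)(1-P(S))\leq Cm\,b(S)^2$.

Call $(\mu,\nu)$ \emph{regular} if $|\mu(R)-nP(R)|+|\nu(R)-nP(R)|\leq C\sqrt{nP(R)\ell}$ for all blocks. When $m\geq c\ell$, Bernstein's inequality shows that $(nP_n,nP)$, $(nP_n^\ast,nP_n)$ and the Poisson pairs used below are each regular with probability at least $1-n^{-10}$. For a regular pair, \eqref{haar} and \eqref{iso} give
\begin{align}
d=2:&\quad |X(S)|\leq C\sqrt{m\ell}\;b(S)\ln(2+b(S)),\label{small}\\
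d\geq3:&\quad\text{levels $\geq j$ contribute at most $C2^{-j/2}\sqrt{m\ell}\;b(S)$ to $|X(S)|$.}\label{tail}
\end{align}

\subsection{Order of the radius}
Let $a_n=\ell^{3/4}n^{-1/2}$ if $d=2$, and $a_n=(\ell/n)^{1/d}$ if $d\geq3$. We use two published results. For densities on the cube bounded away from zero and infinity, $\eta_n\leq Ca_n$ with high probability \citep[Theorem~1.1]{GTS}. For the uniform distribution on the square and $n$ a perfect square, $\eta_n\geq ca_n$ with high probability \citep{LS}.

\begin{proposition}[Rates]\label{prop:rates}
With high probability, $ca_n\leq\eta_n\leq Ca_n$, and $\eta_n^\ast\leq Ca_n$ if $d\geq3$. In particular, $c_n(\alpha)\asymp a_n$.
\end{proposition}

\begin{proof}
The upper bound on $\eta_n$ transfers through $\chi$. Let $d\geq3$. If $r=ca_n$ with $c$ small, some cell is empty with high probability, which gives the lower bound. Next, let $r/a_n$ be a large constant. If $A$ violates \eqref{hall} for the regular pair $(nP_n^\ast,nP_n)$, the cells meeting $A$ form a region with $X(S)>\nu(A^r\setminus S)\geq cm\,b(S)$. This contradicts \eqref{tail}.

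Let $d=2$. Write $P=\lambda P'+(1-\lambda)P''$, where $P'$ is the image of the uniform distribution and $\lambda\in(0,1/2)$ is a constant. Label the observations accordingly. Take the first $n'$ observations drawn from $P'$, where $n'$ is the largest square below $\lambda n/2$. By the Leighton--Shor bound and the argument just given, for $r=ca_n$ there is with high probability a proper region $S$ on which this subsample has excess at least $cm\,b(S)$ over $n'P'$. The region is independent of the labels and of the other observations. Given $S$, the rest of $n(P_n-P)(S)$ therefore has second moment at most $CnP(S)(1-P(S))\leq Cm\,b(S)^2$, and is negligible. Since $nP(S^{\epsilon r}\setminus S)\leq C\epsilon m\,b(S)$, we get $\eta_n>\epsilon r$ for a small constant $\epsilon$.
\end{proof}

\section{The bivariate case}\label{sec:plane}

In this section $d=2$ and $r\asymp a_n$, so that $m\asymp\ell^{3/2}$. The key result is a comparison at the same radius on both sides.

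\begin{theorem}[Bootstrap dominance]\label{thm:dom}
For every deterministic sequence $r\asymp a_n$,
\[
\PP^\ast(\eta_n^\ast>r)\geq\PP(\eta_n>r)-o_{\PP}(1).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) for $d=2$]
Fix $\alpha'\in(\alpha,1)$. Choose $r\in(c_n(\alpha')/2,c_n(\alpha'))$ with $\PP(r<c_n^\ast(\alpha)<c_n(\alpha'))\leq1/n$. Since $\PP(\eta_n>r)>\alpha'$, Theorem~\ref{thm:dom} gives $c_n^\ast(\alpha)>r$ with high probability. Hence
\begin{equation}\label{lower}
\PP\bigl(c_n^\ast(\alpha)\geq c_n(\alpha')\bigr)\to1,
\end{equation}
and coverage is at least $1-\alpha'-o(1)$. Let $\alpha'\downarrow\alpha$.
\end{proof}

The proof of Theorem~\ref{thm:dom} uses the parameters
\[
T=m^{1/4},\quad\beta=m^{0.28},\quad h=rm^{-0.7},\quad\tau=1/\ln m,\quad\gamma=\tau m^{-0.7},\quad D=\ell^5.
\]
They satisfy $T/m=T^{-3}\ll\beta/m\ll\gamma$ and $T\ell\ll m$. By \eqref{small}, for a regular pair and a proper region,
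\begin{equation}\label{large}
X(S)\geq cm\,b(S)\quad\Longrightarrow\quad b(S)\geq D^3.
\end{equation}

\subsection{Capacities and prices}
Let $\mu$ be finitely supported. For a region $S$ and any $A\subseteq S$, put
\[
K_S(A)=\mu(S\setminus A)+\nu(A^r\setminus S)+nP(A^{r/4}\setminus S).
\]
Define the \emph{capacity} $K(S)=\min_AK_S(A)$ and the \emph{deficit} $M(S)=X(S)-K(S)$. Without the last term of $K_S$, the capacity would be the largest mass that can be matched from inside $S$ to outside $S$. The last term serves to keep minimizers away from the edge of $S$. Points of $S$ outside the collar can be added to $A$ at no cost, so $K(S)$ depends only on the restrictions of $\mu$ and $\nu$ to $\N(S)$.

\begin{proposition}[Cuts]\label{prop:cuts}
For a regular pair, $c_0m\,b(S)\leq K(S)\leq C_0m\,b(S)$, with constants $c_0,C_0>0$. For a pair of equal mass, $W_\infty(\mu,\nu)\leq r$ implies that $M(S)\leq0$ for every region, and $W_\infty(\mu,\nu)>r$ implies that $M(S)>0$ for some simple region.
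\end{proposition}

\begin{proof}
For the upper bound, take $A=S$. For the lower bound, consider a boundary pair $(Q,Q')$ with $Q\subseteq S$. Either $A$ misses $Q$, or $A^r$ contains $Q'$.

For equal masses, $M(S)=\max_{A\subseteq S}\{\mu(A)-\nu(A^r\cup S)-nP(A^{r/4}\setminus S)\}$, which is nonpositive under \eqref{hall}. If $A$ violates \eqref{hall}, the cells meeting $A^{r/2}$ form a region with $A^{r/4}\subseteq S\subseteq A^r$, so $M(S)>0$. To pass to a simple region, take any $A\subseteq S$ and set $A_i=(A\cap\N_i)\cup(S_i\setminus\N_i)$. Then $S_i\setminus A_i=(S\setminus A)\cap\N_i$, and $A_i^t\setminus S_i\subseteq(A^t\setminus S)\cap\N_i$ for $t\leq r$. Hence $\sum_iK(S_i)\leq K(S)$ and $\sum_iM(S_i)\geq M(S)$.
\end{proof}

\begin{definition}[Prices]
The price of $y\in S$ is $\omega_y(S)=\min\{K_S(A):y\in A\subseteq S\}-K(S)$. For $y\notin S$, set $\omega_y(S)=0$. Let $u_y=\min\{1,\omega_y\}$, and let $v_y(S)$ be the increase in $K(S)$ when $\delta_y$ is added to $\nu$.
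\end{definition}

Adding $a\delta_y$ to $\mu$ increases $K$ by $\min\{a,\omega_y\}$. Since $\mu$ matters only inside $S$ and $\nu$ only outside, the two additions at $y$ do not interact, and
\begin{equation}\label{collar}
0\leq u_y+v_y\leq I_y,\qquad I_y(S):=1\{y\in\N(S)\}.
\end{equation}
The function $K_S$ is submodular and $K_S-K(S)$ is nonnegative, so
\begin{equation}\label{subadd}
K_S(A\cup A')-K(S)\leq\{K_S(A)-K(S)\}+\{K_S(A')-K(S)\}.
\end{equation}

\subsection{Near ties}
Replacing a unit mass at $y$ by a random mass with mean one lowers the expected capacity appreciably when the price of $y$ is neither very small nor large. We now show that there are many such points.

Call $S$ \emph{pinned} if some point of $S$ with price at most $\tau$ is within distance $r/8$ of a point of $\Y\setminus S$. Call a cell \emph{crowded} if more than $120$ atoms of $\nu$ in that cell lie in one rectangle, of any orientation, with sides $h$ and $\sqrt{rh}$. The $nP$-measure of such a rectangle is at most $Cm^{-0.05}$.

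\begin{proposition}[Near ties]\label{prop:ties}
Let $(\mu,\nu)$ be regular, with $\nu$ the sum of distinct unit atoms and of a measure bounded by $nP$. Suppose that $X\leq(C_0+1)m\,b$ on all regions. Let $S$ be a proper region that is not pinned, with $X(S)\geq c_0m\,b(S)/2$, and with at most $\tau b(S)$ crowded cells within $2\kappa$ steps of its collar. Then, for a constant integer $q\geq2$,
\[
P\{y:\tau<\omega_y(S)\leq q-1\}\geq cm^{-0.7}\,b(S)/N.
\]
\end{proposition}

\begin{proof}
Write $b=b(S)$, $\rho=r/8$ and $\rho'=2\rho-2h$. Put
\[
A=\{y\in S:\omega_y(S)\leq\tau\},\qquad O=\{z\in\mathbb{R}^2:\dist(z,A)\geq\rho\},
\]
and $W=\{w:\rho'<\dist(w,O)<2\rho\}$. Call a cell \emph{interior} if it is more than $\kappa$ steps from the edge of the lattice. Its $10r$-neighborhood in $\mathbb{R}^2$ then lies in $\Y$.

\emph{Step 1: the layer $W$ is large.} Let $\varphi=\min\{1,(\dist(\cdot,O)-\rho')_+/2h\}$. On interior cells outside the collar, $\varphi=1_S$. For an interior cell $Q$, let $\varphi_Q$ be the mean of $\varphi\circ\chi$ on $\chi^{-1}(Q)$. Give every other cell the value of the nearest interior cell. Then $\varphi_Q$ differs from $1_S$ on at most $Cb$ cells, and each cell has $|X(Q)|\leq C\sqrt{m\ell}=o(m)$. Integrating over the level sets of $(\varphi_Q)$ yields
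\[
cmb\leq\sum_Q\varphi_QX(Q)\leq(C_0+1)m\sum_{Q,Q'\text{ adjacent}}|\varphi_Q-\varphi_{Q'}|.
\]
The last sum is at most $C$ times the sum over interior pairs. Discarding the pairs within $\kappa$ steps of a crowded cell removes at most $C\tau b$. For each remaining pair, Poincar\'e's inequality gives
\[
|\varphi_Q-\varphi_{Q'}|\leq\frac Cr\int_{Q\cup Q'}|\nabla\varphi|\leq\frac{C}{rh}\,|W\cap(Q\cup Q')|.
\]
Hence the part $W'$ of $W$ that lies in the remaining pairs has area at least $crhb$.

\emph{Step 2: midpoints have price above $\tau$.} For $w\in W'$, choose a nearest point $z\in O$ and put $x=(w+z)/2$. Nearest points satisfy $(w_1-w_2)\cdot(z_1-z_2)\geq0$, so $\|x_1-x_2\|\geq\|w_1-w_2\|/2$. The midpoints therefore have outer area at least $|W'|/4\geq cm^{-0.7}b/N$. Since $\|x-z\|<\rho$, we have $x\notin A$. Since $x\notin O$ and $S$ is not pinned, we have $x\in S$. Thus $\omega_x(S)>\tau$.

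\emph{Step 3: midpoints have bounded price.} We claim that there are at most $C\ln m$ points $z'$ in the closed disc $B(w,\rho')$ such that, for $t\in\{r/4,r\}$, the discs $B(z',t-\rho)$ cover $B(x,t)$ apart from a rectangle with sides $Ch$ and $C\sqrt{rh}$.

Use polar coordinates $(s,\vartheta)$ centered at $w$, with $x$ on the ray $\vartheta=0$. As $\rho-h<\|x-w\|<\rho$, a point of $B(x,t)$ satisfies
\[
s-\rho'\leq t-\rho+3h-\rho(1-\cos\vartheta).
\]
A $\rho$-net of $B(w,\rho')$ takes care of the points with $s\leq\rho'$. For the others, the squared distance to the point $(\rho',\vartheta')$ is at most $(s-\rho')^2+Cr^2(\vartheta-\vartheta')^2$. If $|\vartheta|\geq C\sqrt{h/r}$, then $(s-\rho')^2\leq(t-\rho)^2-cr^2\vartheta^2$, and any $\vartheta'$ with $|\vartheta-\vartheta'|\leq c|\vartheta|$ will do. Two geometric sequences of $C\ln m$ angles provide one. If $|\vartheta|\leq C\sqrt{h/r}$, the choice $\vartheta'=0$ will do unless $|s-t-\rho|\leq Ch$. This proves the claim.

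No $z'$ belongs to $O$, so each is within $\rho$ of a point of $A$. By \eqref{subadd}, some $A'\subseteq S$ contains all these points of $A$ and has $K_S(A')\leq K(S)+C\tau\ln m=K(S)+C$. For both values of $t$, the set $(A')^t$ covers $B(x,t)$ apart from the exceptional rectangle. These rectangles meet no crowded cell, so their $(\nu+nP)$-measure is bounded. Hence $K_S(A'\cup\{x\})\leq K(S)+C$.
\end{proof}

\subsection{Interpolation and smoothing}
Take two independent Poisson processes $(Y_j,t_j)$ and $(Y_j',t_j')$ on $\Y\times[0,1]$, with intensity $nP\otimes dt$. We construct them from the first Poisson$(n)$ terms of two i.i.d.\ sequences, with uniform time marks, so that $Y_1,\ldots,Y_n$ are the data. Let the $\xi_j$ be independent Poisson$(1)$ weights, and define
\[
\mu_t=\sum_{t_j\leq t}\xi_j\delta_{Y_j}+\sum_{t_j'>t}\delta_{Y_j'},\qquad\nu_t=\sum_{t_j\leq t}\delta_{Y_j}+(1-t)nP.
\]
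Call $M_t$ the deficit of this pair. Call $M^\circ$ the deficit of $(\sum_{j\leq n}\delta_{Y_j'},nP)$, and $M^\ast$ that of $(nP_n^\ast,nP_n)$. The resample is obtained from $\sum_{j\leq n}\xi_j\delta_{Y_j}$ by adding or deleting draws at random until there are $n$.

Let $k(S)$ be the least number of cells in a connected region containing $\N(S)$. Then $b\leq Ck$ always, and $k\leq Cb$ for simple regions. There are at most $nC^k$ regions with $k(S)=k$. Let the $g_R$ be independent standard logistic variables, and put
\[
\zeta(S)=\sum_RT_R\,g_R\,\phi_R(S),\qquad T_R=T(2^{j/2}+2^j\ell^{-2})\ \text{ for $R$ of level $j$}.
\]

\begin{proposition}[Uniform bounds]\label{prop:unif}
Each of the following holds simultaneously for all regions, the first two with probability at least $1-n^{-10}$ and the last with high probability.
\begin{enumerate}
\item[(a)] $|\zeta|\leq CT\min\{\ell b,\;k+\ell^2\}$.
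\item[(b)] At most $C(k/m+\ell)$ cells within $2\kappa$ steps of the collar are crowded for $\nu_1$.
\item[(c)] $|M_0-M^\circ|+|M_1-M^\ast|\leq k+C\ell^3$.
\end{enumerate}
\end{proposition}

\begin{proof}
The blocks of level $j$ within a bounded number of blocks of the collar lie in a connected family of at most $C(1+k2^{-j})$ blocks. There are at most $nC^a$ connected families of $a$ blocks. Suppose the blocks carry independent nonnegative variables with a uniformly bounded exponential moment. A union bound then shows that, except with probability $n^{-12}$, their sum near each collar is at most $C(k2^{-j}+\ell)$.

(a) We may also assume $\max_R|g_R|\leq C\ell$. By \eqref{iso}, the sum of $|g_R\phi_R|$ over level $j$ is then at most $C\min\{k2^{-j}+\ell,\;\ell b2^{-j}\}$. The terms $T2^{j/2}$ thus contribute at most $CT\min\{k+\ell\sqrt k,\;\ell b\}$, and the terms $T2^j\ell^{-2}$ at most $CTb$.

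(b) Among $121$ points in a rectangle, take the two farthest apart. The others lie within $h$ of the line through them and within $2\sqrt{rh}$ of them. So cells are crowded independently, each with probability at most $Cm^2(m^{-0.05})^{119}\leq m^{-3}$. Apply the first paragraph to the numbers of crowded cells in the blocks with $2^j\asymp m$.

(c) The pairs being compared differ by weights that are independent of the locations. With high probability, at most $n^{0.6}$ of these weights are nonzero and all are bounded by $\ell$. Condition on them and choose $2^{j_0}\asymp n^{0.1}$. With high probability, each block of level $j_0$ contains at most $\ell$ of the affected points. By Bernstein's inequality, the centered sum of the weights in each block of level $j\geq j_0$ is at most $C\ell^22^jn^{-0.1}$. Centering is harmless in \eqref{haar}, since $\sum_RP(R)\phi_R=0$ at each level. These levels therefore change $X$ by at most $C\ell^3n^{-0.1}b$. The sum of the lower levels, and $K$, involve only the blocks of level $j_0$ that meet the collar. They change by at most $C\ell^2(1+kn^{-0.1})$.
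\end{proof}

For a large constant $C_1$, define the \emph{score} of a region by
\begin{equation}\label{score}
H=M+(1-t)\beta b-C_1Tk+\zeta.
\end{equation}
The bonus $\beta b$ covers the cost of smoothing at $t=0$ and is withdrawn as $t$ increases. For a vector $w$ indexed by regions, put
\[
\Phi(w)=T\ln\sum_Se^{(H(S)+w(S))/T},\qquad f(x)=\frac1{1+e^{D-x/D}},\qquad\Psi(w)=\EE_gf(\Phi(w)).
\]
Here $\EE_g$ integrates over the $g_R$ only. The function $\Psi$ is increasing in each coordinate. Write $\Psi_t$ for the value of $\Psi(0)$ when $M=M_t$.

\begin{proposition}[Endpoints]\label{prop:ends}
$\Psi_0\geq1\{\max M^\circ>0\}-o_{\PP}(1)$ and $\Psi_1\leq1\{\eta_n^\ast>r\}+o_{\PP}(1)$. In particular, $\EE\Psi_0\geq\PP(\eta_n>r)-o(1)$.
\end{proposition}

\begin{proof}
Assume regularity and the bounds (a) and (c). If $\max M^\circ>0$, some simple region has $M^\circ>0$ by Proposition~\ref{prop:cuts}, and $b\geq D^3$ by \eqref{large}. Its score at $t=0$ is at least $(\beta-CT)b-C\ell^3\geq D^3$, so $f(\Phi(0))=1-o(1)$. If $\eta_n^\ast\leq r$, then $M^\ast\leq0$, and all scores at $t=1$ are at most $-(C_1-C)Tk+C\ell^3$. For $C_1$ large, this gives $\Phi(0)\leq C\ell^3$ and $f(\Phi(0))=o(1)$.
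\end{proof}

Let $\langle\cdot\rangle$ denote the average over regions with weights proportional to $e^{H(S)/T}$, and define
\[
[z]=\EE_g\bigl\{f'(\Phi(0))\,\langle|z|\rangle\bigr\},\qquad\Delta_y=qu_y-\min\{q,\omega_y\}\geq0.
\]
All gains and errors will be measured against $[b]/N$.

\begin{proposition}[Mean gain]\label{prop:gain}
Let $(\mu,\nu)$ be regular, with $\nu$ as in Proposition~\ref{prop:ties}, and suppose its crowded cells satisfy the bound (b). Then, for every $t\in[0,1]$,
\[
\int[\Delta_y]\,dP(y)\geq c\gamma[b]/N-Cn^{-10}.
\]
\end{proposition}

\begin{proof}
Fix $g$ satisfying (a); the other values are absorbed in the remainder. Suppose first that $X>(C_0+1)mb$ for some region. By Proposition~\ref{prop:dec}, this holds for a simple region, whose score is then at least $(m-CT\ell)b\geq D^3$. Hence $f'(\Phi(0))\leq n^{-10}$, and this case too is absorbed in the remainder.

Suppose now that $X\leq(C_0+1)mb$ everywhere. The empty region has score zero, and there are at most $2(2N)^b$ regions with $b$ boundary pairs. Since $m/T\gg\ell$, the proper regions with $H\leq-c_0mb/4$ have total weight at most $n^{-10}$ in $\langle\cdot\rangle$.

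If $S$ is pinned, there are $A\subseteq S$ with $K_S(A)\leq K(S)+\tau$ and a cell $Q\subseteq A^{r/4}\setminus S$. Then
\[
K_{S\cup Q}(A)=K_S(A)+\mu(Q)-\nu(Q)-nP(Q),
\]
so $M(S\cup Q)\geq M(S)+nP(Q)-1$. The other terms of \eqref{score} fall by at most $C(\beta+T\ell)=o(m)$ when $Q$ is added. Each region arises in this way from at most $N$ pinned ones. Pinned regions thus have total weight at most $Ne^{-cm/T}\leq n^{-10}$.

Every remaining proper region has $X\geq c_0mb/2$ and $k\leq Cmb/T$, by \eqref{score}, and $b\geq D^3$, by \eqref{large}. It has at most $C(b/T+\ell)\leq\tau b$ crowded cells near its collar. Proposition~\ref{prop:ties} applies to it, and $\Delta_y\geq\tau$ whenever $\tau<\omega_y\leq q-1$.
\end{proof}

\subsection{Replacement of one observation}
Adding a sample point $\delta_y$ to $\mu$ changes $M$ by $e_y-u_y$. Adding a bootstrap point, that is, $\xi\delta_y$ to $\mu$ and $\delta_y$ to $\nu$, changes $\Psi(0)$ on average by
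\[
\Gamma_y=\EE_\xi\Psi\bigl((\xi-1)e_y-\min\{\xi,\omega_y\}-v_y\bigr)-\Psi(0).
\]

\begin{proposition}[Replacement]\label{prop:rep}
For any pair $(\mu,\nu)$ with $\mu$ finitely supported,
\begin{align}
\int\Gamma_y\,dP&\geq\int\bigl\{\Psi(e_y-u_y)-\Psi(0)-[v_y]+c[\Delta_y]\bigr\}\,dP-CT^{-3}[b]/N,\label{drift}\\
\int\Gamma_y^2\,dP&\leq C\ell^3D^{-1}[b]/N.\label{square}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: derivatives.} Write $\partial_z$ for the derivative in direction $z$. A derivative of $\Phi$ of order $i$ is $T^{1-i}$ times a joint cumulant, and $|f^{(i)}|\leq CD^{1-i}f'$. Moving from $0$ to $w$ changes the product of $f'$ and any weight by a factor of at most $e^{3\|w\|_\infty/T}$. Hence, for $i\leq4$ and $\|z_2\|_\infty,\ldots,\|z_i\|_\infty\leq2$,
\begin{equation}\label{der1}
|\partial_{z_1}\cdots\partial_{z_i}\Psi(w)|\leq Ce^{3\|w\|_\infty/T}\,T^{1-i}[z_1].
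\end{equation}
In the direction $e_y$ there is a better bound:
\begin{equation}\label{der2}
|\partial_{e_y}^i\Psi(w)|\leq Ce^{3\|w\|_\infty/T}\sum_{R\ni y}T_R^{1-i}[\phi_R].
\end{equation}
To see this, expand $e_y$ by \eqref{haar} and note that $\partial_{\phi_R}$ acts as $T_R^{-1}\partial/\partial g_R$. In each term, keep one derivative of the lowest level and integrate the others by parts. The derivatives of the logistic density are bounded by multiples of that density, and $T_R$ grows geometrically with the level, which gives \eqref{der2}. Finally, by \eqref{iso},
\begin{equation}\label{sums}
\begin{gathered}
\int[I_y]\,dP\leq C\frac{[b]}N,\\
\sum_RP(R)T_R^{-3}[\phi_R]\leq CT^{-3}\frac{[b]}N,\qquad\sum_RP(R)T_R^{-1}[\phi_R]\leq C\ell^3\frac{[b]}N.
\end{gathered}
\end{equation}

\emph{Step 2: the gain.} Fix $y$, and put $x=e_y-u_y$ and $s=u_y+v_y$. The argument of $\Psi$ in $\Gamma_y$ equals
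\[
(\xi-1)x-s+\bigl(\xi u_y-\min\{\xi,\omega_y\}\bigr).
\]
The last term is nonnegative for every integer $\xi\geq0$, and it equals $\Delta_y$ when $\xi=q$. Therefore
\begin{equation}\label{s2}
\Gamma_y\geq\EE_\xi\Psi((\xi-1)x-s)-\Psi(0)+c[\Delta_y].
\end{equation}

\emph{Step 3: removing $s$.} Fix $g$ and let $F(a,\lambda)=f(\Phi(ax-\lambda s))$. Write $f'$ for $f'(\Phi(0))$ and $V$ for the variance of $s$ under $\langle\cdot\rangle$. The derivative $\partial_\lambda^2F$ is the sum of a nonnegative variance term and a term in $f''$. Keeping the former only when $\xi=1$, we get
\[
\EE_\xi\{F(\xi-1,1)-F(\xi-1,0)-\partial_\lambda F(\xi-1,0)\}\geq f'\,\{cV/T-C\langle s\rangle/D\}.
\]
Next, expand $\partial_\lambda F$ to second order in $a$. Since $\EE(\xi-1)=0$, and since a third cumulant is unchanged when a constant is subtracted from $s$,
\[
|\EE_\xi\partial_\lambda F(\xi-1,0)-\partial_\lambda F(0,0)|\leq Cf'\,\bigl\{T^{-2}\langle|s-\langle s\rangle|\rangle+\langle s\rangle/D\bigr\}.
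\]
By \eqref{collar}, $\langle|s-\langle s\rangle|\rangle=2\langle(s-\langle s\rangle)_+\rangle\leq2\sqrt{V\langle I_y\rangle}$. Moreover, $cV/T-CT^{-2}\sqrt{V\langle I_y\rangle}\geq-CT^{-3}\langle I_y\rangle$ and $1/D\leq T^{-3}$. Integrating over $g$ gives
\begin{equation}\label{s3}
\EE_\xi\Psi((\xi-1)x-s)\geq\EE_\xi\Psi((\xi-1)x)-\partial_s\Psi(0)-CT^{-3}[I_y].
\end{equation}

\emph{Step 4: matching moments.} We have $\EE(\xi-1)^2=\EE(\xi-1)^3=1$. Expand to fourth order, using \eqref{der1} for the remainder terms that contain $u_y$ and \eqref{der2} for the one that does not. This gives
\begin{equation}\label{s4}
|\EE_\xi\Psi((\xi-1)x)-\Psi(x)+\partial_x\Psi(0)|\leq CT^{-3}[I_y]+C\sum_{R\ni y}T_R^{-3}[\phi_R].
\end{equation}
Now $x+s=e_y+v_y$, $\partial_{v_y}\Psi(0)=[v_y]$ and $\int e_y\,dP=0$. So \eqref{sums}--\eqref{s4} yield \eqref{drift}.

\emph{Step 5: the second moment.} Since $f'\leq1/D$, we have $|\Gamma_y|\leq C/D$. Replacing the argument of $\Psi$ in $\Gamma_y$ by $(\xi-1)e_y$ costs at most $C[I_y]$. A second order expansion with \eqref{der2} then gives $|\Gamma_y|\leq C[I_y]+C\sum_{R\ni y}T_R^{-1}[\phi_R]$. Multiply the two bounds and use \eqref{sums}.
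\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
Divide $[0,1]$ into $n^3$ equal slots. The mean number of points of each process in a slot is $p=n^{-2}$. Fix the $i$th slot $(t^-,t]$. Let the \emph{base pair} be $(\mu_t,\nu_t)$ with the bootstrap points of this slot removed, and let $\Psi$ and $[\cdot]$ refer to that pair at time $t$. Then
\[
\EE(\Psi_t\mid\text{base})=\Psi(0)+p\int\Gamma_y\,dP+O(p^2).
\]
To obtain the scores at time $t^-$ from the base, we add the sample points of the slot to $\mu$, add $pP$ to $\nu$, and add $p\beta b/n$ to the bonus. The capacity is increasing and concave in $\nu$, so adding $pP$ to the base raises it by at least $p\int v_y\,dP$. Therefore
\[
\EE(\Psi_{t^-}\mid\text{base})\leq\Psi(0)+p\int\{\Psi(e_y-u_y)-\Psi(0)-[v_y]\}\,dP+p\,\frac\beta m\,\frac{[b]}N+O(p^2).
\]
The base satisfies the conditions of Proposition~\ref{prop:gain} except with probability $2n^{-10}$. When it does, \eqref{drift} and $\gamma\gg T^{-3}+\beta/m$ give
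\begin{equation}\label{positive}
\EE(\Psi_t-\Psi_{t^-}\mid\text{base})\geq c\gamma p[b]/N-Cp^2.
\end{equation}

It remains to condition on the data. Let $\mathcal{F}_i$ be generated by the locations and times of the bootstrap points in the first $i$ slots, without their weights. Put $Z_i=\EE(\Psi_t\mid\mathcal{F}_i)$ and $\pi_i=p\,\EE([b]/N\mid\mathcal{F}_{i-1})$. By \eqref{positive},
\[
\EE(Z_i-Z_{i-1}\mid\mathcal{F}_{i-1})\geq c\gamma\pi_i-\epsilon_i,\qquad\epsilon_i\geq0,\quad\sum_i\EE\epsilon_i\leq C/n.
\]
As $0\leq Z_i\leq1$, it follows that $\sum_i\EE\pi_i\leq C/\gamma$. The difference $Z_i-\EE(\Psi(0)\mid\mathcal{F}_{i-1})$ is zero if the slot has no bootstrap point, and is $\EE(\Gamma_y\mid\mathcal{F}_{i-1})$ if it has exactly one, at $y$. By \eqref{square},
\[
\var(Z_i\mid\mathcal{F}_{i-1})\leq C\ell^3\pi_i/D+p^2.
\]
The martingale part of $(Z_i)$ thus has total variance at most $C\ell^3/(D\gamma)+1/n\to0$. Hence $Z_{n^3}\geq Z_0-o_{\PP}(1)$. By Proposition~\ref{prop:ends}, $Z_0\geq\PP(\eta_n>r)-o(1)$ and $Z_{n^3}\leq\PP^\ast(\eta_n^\ast>r)+o_{\PP}(1)$.
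\end{proof}

\subsection{Comparison with the oracle dilation}
Since the Validity Theorem is one-sided, we must also show that coverage is not bought with an excessive radius. The same interpolation does this once the capacity is made deterministic.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Fix $\epsilon\in(0,1)$ and let $r=c_n(\alpha)$. Use cells of diameter at most $\epsilon r/100$, and let constants depend on $\epsilon$. Let $S^-$ and $S^+$ be the unions of the cells at distance at most $r$ and $(1+\epsilon/2)r$ from $S$. Put $\bar K(S)=nP(S^+\setminus S)\asymp m\,b(S)$. As in Proposition~\ref{prop:cuts}, $\sum_i\bar K(S_i)\leq\bar K(S)$.

Suppose a regular pair of equal mass has $W_\infty>(1+\epsilon)r$. The cells meeting a set that violates \eqref{hall} form a region with $X(S)>\nu(S^+\setminus S)$. Hence
\begin{equation}\label{crude}
X(S)\geq(1-o(1))\bar K(S)\quad\text{for some simple region }S.
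\end{equation}

Let $\Xi$ be the maximum of $X/\bar K$ over proper regions, for the pair $(nP_n,nP)$. Suppose this pair is regular and $\eta_n\leq r$. Then $X(S)\leq nP(S^-\setminus S)\leq Cm\,b(S)$ for all regions. If $X(S)\geq\bar K(S)/2$, regularity gives $X(S^-)\geq cm\,b(S)$, so that $b(S^-)\geq cb(S)$. Cells adjacent to $S^-$ lie in $S^+$, whence $nP(S^+\setminus S^-)\geq c\bar K(S)$. It follows that $\Xi\leq1-3c_1$ for a constant $c_1>0$, with probability at least $1-\alpha-o(1)$.

The supremum of a centered i.i.d.\ empirical process has variance at most the largest variance of the sums plus twice its mean times the bound on the summands \citep[Theorem~11.10]{BLM}. Here this reads $\var\Xi\leq C(1+\EE\Xi)/m$. Hence $\Xi\leq1-2c_1$ with high probability.

Now run the interpolation with the deterministic capacity $(1-c_1)\bar K$ in place of $K$, so that $\omega_y=u_y=v_y=0$. By \eqref{s4} and \eqref{sums}, the drift over a slot is at most $p(CT^{-3}-\beta/m)[b]/N+Cp^2\leq Cp^2$. Thus $\EE\Psi_1\leq\EE\Psi_0+o(1)$. If $\Xi\leq1-2c_1$, then $X-(1-c_1)\bar K+\beta b\leq0$, so $\EE\Psi_0\to0$ as in Proposition~\ref{prop:ends}. If $\eta_n^\ast>(1+\epsilon)r$, then \eqref{crude} and \eqref{large} give a score of at least $D^3$ at $t=1$, outside an event of vanishing probability.

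We conclude that $\eta_n^\ast\leq(1+\epsilon)c_n(\alpha)$ with high probability, and the same bound follows for $c_n^\ast(\alpha)$. By \eqref{crude}, it also holds for $\eta_n$. As $\alpha$ and $\epsilon$ are arbitrary, all quantiles of $\eta_n$ are asymptotically equivalent, and \eqref{lower} completes the proof.
\end{proof}

\section{Higher dimensions}\label{sec:higher}

When $d\geq3$, violations of \eqref{hall} are rare local events. We show that each of them is more likely, by a power of $n$, under resampling.

\begin{theorem}[Strict dominance]\label{thm:high}
Let $d\geq3$. There is a constant $\epsilon>0$ such that, if $r\asymp a_n$ and $\liminf_n\PP(\eta_n>r)>0$, then $\PP(\eta_n^\ast>(1+\epsilon)r)\to1$.
\end{theorem}

\begin{proof}
Here $m\asymp\ell$. Divide the cells dyadically into subcells of diameter at most $\epsilon r$, with $\epsilon\leq1/100$. Constants do not depend on $\epsilon$ unless so indexed. A \emph{separation} consists of a simple region $S$ and a partition of $\Y$ into unions of subcells $A\subseteq S$, $A'\subseteq\Y\setminus S$ and $\Sigma\subseteq\N(S)$, such that $\Sigma$ contains all boundary pairs and $\dist(A,A')\geq(1-2\epsilon)r$. Its mass $s=nP(\Sigma)$ satisfies $s\asymp\ell\,b(S)$. There are at most $nC_\epsilon^b$ separations with $b(S)=b$. A separation is \emph{violated} if $P_n(A)>P(A\cup\Sigma)$. This requires $A$ and $A'$ to be nonempty, which we assume from now on.

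\emph{Step 1: if $\eta_n>r$, some separation is violated.} Let $A_0$ violate \eqref{hall}. Take for $A$ and $A'$ the subcells meeting $A_0$ and $\Y\setminus A_0^r$, and for $S$ the cells meeting $A_0^{r/2}$. All requirements hold, except perhaps simplicity. The violation reads $X(S)>nP_n(\Sigma\cap S)+nP(\Sigma\setminus S)$. By Proposition~\ref{prop:dec}, it persists for some $S_i$, with $\Sigma\cap\N_i$ in place of $\Sigma$.

\emph{Step 2: large separations are not violated.} By \eqref{tail}, there is a constant $j_0$ such that, for a regular sample, the levels $j\geq j_0$ contribute at most $s/2$ to $X(S)$. Let $\psi(y)=1_A(y)-P(S|R)$, where $R$ is the block of level $j_0$ containing $y$. A violation then implies $n\int\psi\,d(P_n-P)>s/2$. We have $|\psi|\leq1$ and $nP(\psi\neq0)\leq Cs$, so this has probability at most $e^{-cs}\leq n^{-cb(S)}$. By a union bound, there is a constant $b_0$, independent of $\epsilon$, such that with high probability no separation with $b(S)>b_0$ is violated.

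\emph{Step 3: small separations.} If $b(S)\leq b_0$, the collar lies in a lattice box of bounded side, whose complement is connected. So one of $A$ and $A'$, which we call $O$, is such that $O\cup\Sigma$ has diameter at most $Cr$. Put $\lambda=nP(O)\in[c_\epsilon\ell,C\ell]$. If $O=A$, the violation is $nP_n(O)>\lambda+s$. If $O=A'$, it is $nP_n(O\cup\Sigma)<\lambda$. By Chernoff's bound, its probability is at most $e^{-I(s)}$, where, respectively,
\[
I(s)=(\lambda+s)\ln(1+s/\lambda)-s\qquad\text{or}\qquad I(s)=s-\lambda\ln(1+s/\lambda).
\]
Both functions are convex and vanish at zero, and $I(s)\geq s^2/(2(\lambda+s))\geq c\ell$. By Steps 1 and 2 and the hypothesis, the sum of $e^{-I(s)}$ over small separations is bounded away from zero.

\emph{Step 4: the resample.} Let $\Sigma'=(\Sigma\cup O^{(1+\epsilon)r})\setminus O$. The volume of the $t$-neighborhood of a bounded set in $\mathbb{R}^d$, divided by $t^d$, is nonincreasing in $t$ \citep{Kneser}. Since $O^{(1-3\epsilon)r}\subseteq O\cup\Sigma$, this gives $s\leq nP(\Sigma')\leq s+C\epsilon\ell$.

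First let $\nu$ be a Poisson sample with intensity $nP$, and let $\mu$ give its points independent Poisson$(1)$ weights. By Stirling's formula, the event $\{\nu(O)=\lceil\lambda\rceil,\ \nu(\Sigma')=\lceil(1-\epsilon)s\rceil\}$ has probability at least $\exp(-C\epsilon^2\ell-o(\ell))$. Require in addition that $\mu(O)>\nu(O\cup\Sigma')$ if $O=A$, and that $\nu(O)>\mu(O\cup\Sigma')$ if $O=A'$. Given $\nu$, the variable $\mu(\cdot)$ is Poisson with mean $\nu(\cdot)$, so the conditional probability is at least $\exp(-I((1-\epsilon)s)-o(\ell))$. By convexity, $I((1-\epsilon)s)\leq I(s)-c\epsilon\ell$. For $\epsilon$ small, the joint event therefore has probability at least $n^{c\epsilon/2}e^{-I(s)}$.

The sum of these probabilities tends to infinity. Each set $O\cup\Sigma'$ meets at most $C_\epsilon$ others, so the same is true for a subfamily with disjoint sets. The corresponding events are independent, and one of them occurs with high probability. Take the first that does. Its set has $P$-measure $O(\ell/n)$ and, with high probability, contains $O(\ell)$ observations and draws. To reach a sample and a resample of size exactly $n$, we add or delete $O_{\PP}(\sqrt n)$ observations at random, and then $O_{\PP}(\sqrt n)$ draws. With high probability this leaves the set untouched. The inequality between $\mu$ and $\nu$ then rules out a matching of length $(1+\epsilon)r$.
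\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $d\geq3$]
Fix any $\alpha'\in(0,1)$ and take $r=(1-1/n)c_n(\alpha')$, so that $\PP(\eta_n>r)>\alpha'$. By Theorem~\ref{thm:high} and Markov's inequality, $c_n^\ast(\alpha)\geq(1+\epsilon/2)c_n(\alpha')$ with high probability. Letting $\alpha'\downarrow0$ shows that coverage tends to one. Taking $\alpha'=\alpha$ gives the lower bound on the ratio, and Proposition~\ref{prop:rates} gives the upper bound.
\end{proof}

\section*{Conclusion}

We have shown that the minimax matching between a sample and its resamples calibrates an asymptotically valid $\infty$-Wasserstein confidence ball in every dimension $d\geq2$. One radius, computed without reference to any model and without a tuning parameter, therefore yields confidence regions for all incomplete models at once. For bivariate data this radius is as small as the oracle radius to first order. In higher dimensions the bootstrap is inconsistent, but it errs on the safe side and by a bounded factor. We have not determined the limiting coverage in the plane beyond the lower bound $1-\alpha$, and our results do not cover densities that vanish on their support.

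\end{document}
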